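# A short proof of high probability generalization for almost everywhere stable learning algorithms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learning algorithm is stable if exchanging one training point has little effect on the losses of its output. Bousquet and Elisseeff [2] showed that a worst-case bound $\gamma$ on this effect controls the generalization gap with high probability. On a sample of size $n$ their bound contains the term $\gamma\sqrt n$, so it says little when $\gamma$ is of order $1/\sqrt n$. Feldman and Vondrak [6] replaced $\sqrt n$ by logarithmic factors. Bousquet et al. [3] reduced these to a single $\log n$ through a moment argument on nested dyadic partitions of the sample.

*Almost-everywhere stability*, due to Kutin and Niyogi [7], lets the stability bound fail on an event of small probability. Wu and Nichani [13, Theorem 3.7] extended the result of [3] to this setting. They prove a moment inequality for bounded differences with an exceptional event, and then follow that event through each conditioning in the dyadic argument. The shortest earlier route to their theorem that we know is through Yuan and Li [14], who carry the dyadic argument over to stability measured in $L_p$. This avoids tracking the exceptional event but keeps the hierarchy of partitions.

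For worst-case stability, Nguyen-Cung and Nguyen have recently removed the factor $\log n$ altogether. One of their proofs [8] counts fixed points of a random map on the discrete cube and transfers the estimate to general product spaces. The other [9] uses the Hoeffding decomposition, a weak type $(1,1)$ estimate and interpolation. Both results are stated for worst-case differences.

Here we prove the theorem of Wu and Nichani with none of these tools. We write the generalization gap as a telescoping sum with one increment for each pair of indices $i\le j$. For $i<j$ we share the increment equally among the $j-i$ cuts of the index line that separate $i$ from $j$. The total at each cut is a martingale in both indices, so one elementary inequality bounds it. The argument also gives a stronger result, with $\sqrt{\log n}$ in place of $\log n$.

Section 2 states the theorem and proves the martingale inequality. Section 3 contains the proof of the theorem. Section 4 gives two brief applications, and Section 5 compares the argument with earlier ones.

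## 2 Preliminaries

Let $S=(Z_1,\dots,Z_n)$ consist of independent draws from a distribution $D$ on $\mathcal Z$, and let $Z'$ be one more independent draw. A learning algorithm maps $S$ to a hypothesis $A_S\in\mathcal H$. It need not be symmetric in the training points. For a loss $\ell:\mathcal H\times\mathcal Z\to[0,L]$, put

$$R(A_S)=\mathbb E_{Z'}\,\ell(A_S,Z'),\qquad R_{\rm emp}(A_S)=\frac1n\sum_{i=1}^n\ell(A_S,Z_i).$$

Write $S^{i\leftarrow z'}$ for $S$ with its $i$th entry replaced by $z'$, and let

$$\Delta(S,z')=\sup_{i,z}\,\bigl|\ell(A_S,z)-\ell(A_{S^{i\leftarrow z'}},z)\bigr|.$$

All functions and suprema are assumed measurable. Logarithms are natural, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

**Definition 2.1** (Hypothesis stability [7, 13])**.** *The algorithm is $(\gamma,\delta)$ strongly hypothesis stable if $\mathbb P[\sup_{z'}\Delta(S,z')>\gamma]\le\delta$. It is $(\gamma,\delta)$ weakly hypothesis stable if $\mathbb P[\Delta(S,Z')>\gamma]\le\delta$.*

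Strong stability implies weak stability, so only the latter needs to be treated. Our target is the following result.

**Theorem 2.2** (Wu and Nichani [13, Theorem 3.7])**.** *There are absolute constants $c_1,c_2$ with the following property. Let the algorithm be $(\gamma,\delta_1)$ strongly or weakly hypothesis stable, let $0<\delta_2\le1/e$, and put $t=\log(1/\delta_2)$. With probability at least $1-\sqrt{\delta_1}-\delta_2$,*

$$|R(A_S)-R_{\rm emp}(A_S)|\le c_1\Bigl(\gamma+\delta_1^{\frac1{16t}}L\Bigr)\,t\log n+c_2L\sqrt{\frac tn}+2\gamma+2\sqrt{\delta_1}\,L.\tag{1}$$

**Remark 2.3.** The statement in [13] is printed for all $\delta_2\in(0,1)$, while the discussion before it requires $\log(e/\delta_2)\ge2$, which is the range above. Some restriction is necessary. Take $n$ odd and a constant algorithm whose loss is $0$ or $L$ with equal probability. Then $\gamma=\delta_1=0$ and the left side of (1) is always at least $L/(2n)$, but the right side tends to $0$ as $\delta_2\to1$. Theorem 3.4 below gives a bound that is valid for every $\delta_2\in(0,1)$.

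Let $\mathbb E_j$ denote integration over $Z_j$ alone. We call a function $X$ of $S$ *centered in $Z_j$* if $\mathbb E_jX=0$. Our only tool is a form of the martingale inequality of Rio [11], which expresses the smoothness of the $L_p$ norm (see also Pinelis [10]). We include the standard proof.

**Lemma 2.4** (Martingale moment inequality)**.** *Let $X_1,\dots,X_m$ be bounded functions of $S$. Suppose that each $X_r$ is centered in some coordinate on which $X_1,\dots,X_{r-1}$ do not depend. Then for $p\ge2$,*

$$\Bigl\|\sum_{r=1}^mX_r\Bigr\|_p^2\le(p-1)\sum_{r=1}^m\|X_r\|_p^2.$$

*Proof.* Put $X=X_1+\dots+X_{r-1}$ and $Y=X_r$, so that $\mathbb E[Y\mid X]=0$. It suffices to show that $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$. This is clear if $p=2$ or if $X=0$ almost surely.

Otherwise, $f(x)=\mathbb E|X+xY|^p$ is positive by Jensen's inequality, and $f'(0)=p\,\mathbb E[|X|^{p-2}XY]=0$. Hölder's inequality gives

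$$f''(x)=p(p-1)\,\mathbb E\bigl[|X+xY|^{p-2}Y^2\bigr]\le p(p-1)f(x)^{1-2/p}\|Y\|_p^2.$$

Since $2/p\le1$, we have $(f^{2/p})''\le\frac2pf^{2/p-1}f''\le2(p-1)\|Y\|_p^2$. Taylor's formula for $f^{2/p}$ on $[0,1]$ finishes the proof. □

## 3 Improved generalization bounds

Fix $p\ge2$. In the spirit of [4, 1, 14], we measure stability by the single number

$$\beta_p=\|\Delta(S,Z')\|_p.$$

For a training set $s$ and a test point $z$, let $\phi(s,z)=R(A_s)-\ell(A_s,z)$. For all $s,z,z',j$,

$$|\phi(s,z)|\le L,\qquad \mathbb E\,\phi(s,Z')=0,\qquad|\phi(s,z)-\phi(s^{j\leftarrow z'},z)|\le2\Delta(s,z').\tag{2}$$

The generalization gap is the average of the terms $\phi(S,Z_i)$. In the $i$th term we keep the test point $Z_i$ fixed and average out the training points in positions $i,i+1,\dots,n$, in that order.

To do this, let $(Z_1',\dots,Z_n')$ be an independent copy of $S$, and let $\mathbb E'$ denote integration over it. Write $S^{i:j}$ for $S$ with $Z_i,\dots,Z_j$ replaced by $Z_i',\dots,Z_j'$, where $S^{i:i-1}=S$. Define the following functions of $S$:

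$$u_{i,j}=\mathbb E'\phi(S^{i:j},Z_i)\quad(i-1\le j\le n),\qquad d_{i,j}=u_{i,j-1}-u_{i,j}\quad(i\le j\le n).$$

Since $u_{i,i-1}=\phi(S,Z_i)$, telescoping gives

$$n\bigl(R(A_S)-R_{\rm emp}(A_S)\bigr)=\sum_{i=1}^nu_{i,n}+\sum_{i=1}^nd_{i,i}+\sum_{i<j}d_{i,j}.\tag{3}$$

With this order of averaging, each term of the last sum is centered at both ends of its interval and ignores the interior.

**Lemma 3.1.** *Let $1\le i\le j\le n$.*

*(a) The function $u_{i,j}$ is centered in $Z_i$ and does not depend on $Z_{i+1},\dots,Z_j$.*

*(b) If $i<j$, then $d_{i,j}$ is centered in $Z_i$ and in $Z_j$, and does not depend on $Z_{i+1},\dots,Z_{j-1}$.*

*(c) We have $\|d_{i,j}\|_p\le2\beta_p$.*

*Proof.* (a) The training set $S^{i:j}$ involves none of $Z_i,\dots,Z_j$. Of these, only $Z_i$ enters $u_{i,j}$, and it enters as the test point. Hence $\mathbb E_iu_{i,j}=0$ by (2).

(b) The variable $Z_j$ enters $u_{i,j-1}$ only as the $j$th training point. Integrating it out therefore gives $\mathbb E_ju_{i,j-1}=u_{i,j}$, so $\mathbb E_jd_{i,j}=0$. The other claims follow from (a), applied to $u_{i,j-1}$ and $u_{i,j}$.

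(c) By (2), $|d_{i,j}|\le2\,\mathbb E'\Delta(S^{i:j-1},Z_j')$. The pair $(S^{i:j-1},Z_j')$ has the law of $(S,Z')$, so the claim follows from Jensen's inequality. □

### 3.1 Summing over cuts

A pair $i<j$ satisfies $i\le k<j$ for exactly $j-i$ integers $k$. Therefore

$$\sum_{i<j}d_{i,j}=\sum_{k=1}^{n-1}Q_k,\qquad\text{where}\quad Q_k=\sum_{i=1}^k\sum_{j=k+1}^n\frac{d_{i,j}}{j-i}.\tag{4}$$

All the intervals appearing in $Q_k$ cross the cut between $k$ and $k+1$. Moving either endpoint toward the cut brings in a coordinate that the earlier terms ignore, which is the hypothesis of Lemma 2.4.

**Lemma 3.2.** *For $1\le k<n$, we have $\|Q_k\|_p\le2(p-1)\beta_p\sqrt{\log(en)}$.*

*Proof.* Write $Q_k=Y_1+\dots+Y_k$, where $Y_i=\sum_{j>k}d_{i,j}/(j-i)$. Lemma 3.1(b) shows two things for $i\le k<j$:

- $Y_i$ is centered in $Z_i$, and $Y_1,\dots,Y_{i-1}$ do not depend on $Z_i$.
- $d_{i,j}$ is centered in $Z_j$, and $d_{i,n},\dots,d_{i,j+1}$ do not depend on $Z_j$.

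So Lemma 2.4 applies to $Y_1,\dots,Y_k$, and also to the terms of each $Y_i$ in order of decreasing $j$. Together with Lemma 3.1(c), this gives

$$\|Q_k\|_p^2\le(p-1)\sum_{i\le k}\|Y_i\|_p^2\le(p-1)^2\sum_{i\le k}\sum_{j>k}\frac{4\beta_p^2}{(j-i)^2}.$$

At most $r$ of these pairs have $j-i=r$. The double sum is thus at most $4\beta_p^2\sum_{r=1}^{n-1}1/r\le4\beta_p^2\log(en)$. □

**Theorem 3.3** (cf. Theorem 3.5 in Wu and Nichani [13])**.** *For every learning algorithm with loss in $[0,L]$ and every $p\ge2$,*

$$\|R(A_S)-R_{\rm emp}(A_S)\|_p\le2p\,\beta_p\sqrt{\log(en)}+L\sqrt{\frac pn}.$$

*Proof.* We bound the $L_p$ norms of the three sums in (3). By Lemma 3.1(a), Lemma 2.4 applies to $u_{1,n},\dots,u_{n,n}$. Since $|u_{i,n}|\le L$, the first sum has norm at most $L\sqrt{pn}$. The second has norm at most $2n\beta_p$ by Lemma 3.1(c). The third has norm at most $2n(p-1)\beta_p\sqrt{\log(en)}$ by (4) and Lemma 3.2. Add these bounds and divide by $n$. □

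Hypothesis stability enters only now, when we pass to a tail bound.

**Theorem 3.4** (Generalization for almost everywhere stable algorithms)**.** *Let the algorithm be $(\gamma,\delta_1)$ strongly or weakly hypothesis stable, with loss in $[0,L]$. Let $\delta_2\in(0,1)$ and $p\ge\max\{2,\log(1/\delta_2)\}$. With probability at least $1-\delta_2$,*

$$|R(A_S)-R_{\rm emp}(A_S)|\le2ep\,\bigl(\gamma+\delta_1^{1/p}L\bigr)\sqrt{\log(en)}+eL\sqrt{\frac pn}.\tag{5}$$

*In particular, Theorem 2.2 holds with $c_1=64e$ and $c_2=4e$.*

*Proof.* We have $\Delta\le\gamma+L\,\mathbf 1\{\Delta>\gamma\}$, so $\beta_p\le\gamma+\delta_1^{1/p}L$. Markov's inequality gives $\mathbb P[|X|>e\|X\|_p]\le e^{-p}\le\delta_2$ for any bounded $X$. Hence (5) follows from Theorem 3.3.

For Theorem 2.2, take $p=16t$. If $n\ge2$, then $\sqrt{\log(en)}\le2\log n$, so the right side of (5) is at most the sum of the first two terms on the right of (1). If $n=1$, then (1) is trivial because $4eL\sqrt t\ge L$. □

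**Remark 3.5.** The same deduction proves (1) for all $\delta_2\le e^{-1/8}$, and for all $\delta_2\in(0,1)$ if $t$ is read as $\log(e/\delta_2)$. It needs neither the last two terms of (1) nor the extra $\sqrt{\delta_1}$ in the failure probability. When $t\ge2$, the choice $p=t$ also improves the exponent of $\delta_1$ from $1/(16t)$ to $1/t$.

## 4 Applications

### 4.1 Stability of order $1/\sqrt n$

Let $n\ge8$, $\gamma=L/\sqrt n$ and $\delta_1\le\exp(-\frac12\log^2n)$. With $p=\log n$ we have $\delta_1^{1/p}L\le\gamma$. By (5), the generalization gap is $O(L\log^{3/2}n/\sqrt n)$ with probability at least $1-1/n$. For $\delta_2=1/n$, the right side of (1) is at least of order $L\log^2n/\sqrt n$.

### 4.2 Regularized convex ERM

Let $\mathcal H$ be a closed convex subset of a Hilbert space. Suppose that $\ell(\cdot,z)$ is convex and $\rho(z)$-Lipschitz with $\rho(z)\le\rho_{\max}$, and let $A_S$ minimize $R_{\rm emp}(h)+\frac\lambda2\|h\|^2$ for some $\lambda>0$. Put $h=A_S$ and $h'=A_{S^{i\leftarrow z'}}$. As in [2, 12], adding the strong convexity inequalities at the two minimizers gives

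$$\lambda\|h-h'\|^2\le\frac{\rho(Z_i)+\rho(z')}{n}\,\|h-h'\|.$$

If $\mathbb P[\rho(Z')>\rho_0]\le\eta$, a union bound shows that the algorithm is weakly hypothesis stable with $\gamma=2\rho_{\max}\rho_0/(\lambda n)$ and $\delta_1=(n+1)\eta$. When steep losses are rare, Theorem 3.4 thus lets the typical value $\rho_0$ replace one factor $\rho_{\max}$ in the worst-case stability bound $2\rho_{\max}^2/(\lambda n)$.

## 5 Discussion

Several ingredients of the proof come from earlier work. Resampling the $i$th training point to center the $i$th term appears in Bousquet et al. [3]. So does the use of one moment inequality for the test points and another for the training points. Measuring stability in $L_p$ follows [4, 1, 14]. The count behind (4) is the familiar expression of distance on a line as a sum of cuts [5].

The steps we have not found in the stability literature are starting the $i$th telescoping sum at position $i$ and spreading its increments over cuts. They replace the nested partitions, the padding of $n$ to a power of two, and the conditional moment estimates at each level. Lemma 2.4 does the work of both the bounded differences inequality and the Marcinkiewicz–Zygmund inequality. Every norm in the proof is unconditional, so the exceptional event appears only in the bound $\beta_p\le\gamma+\delta_1^{1/p}L$.

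The argument does not recover the logarithm-free bounds of [8, 9], which remain sharper when $\delta_1=0$. Our factor $\sqrt{\log n}$ comes from the harmonic sum in Lemma 3.2, and it survives because the $Q_k$ are added by the triangle inequality. We do not know whether cancellation between different cuts can remove it by an equally short argument.
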